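# Exact Bounds on the Likelihood Gained per Iteration in Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the largest increase of the log-likelihood that one iteration can guarantee, given the current and the empirical means of $d$ bounded basis functions. The optimal increment is read off a planar convex hull. Its guaranteed gain is at least the *upper* bound proved by Cesa-Bianchi, Krogh, and Warmuth for approximate steepest descent, and exceeds the guarantee of the best single-coordinate update by a factor that can approach $d$. Among bounds uniform in $d$, it remains exactly optimal over any number of iterations, even against deterministic strategies with unlimited memory and exact subspace searches. It also holds for noncommuting basis matrices.**

***Index Terms*—Exponential families, iterative scaling, minimum relative entropy, oracle complexity.**

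## I. Introduction

Suppose that a density from an exponential family is fitted to a sample by repeatedly comparing the model means of the basis functions with their sample means. How much log-likelihood can one such comparison be guaranteed to yield? We give the exact answer, together with a strategy attaining it.

Fix a reference density $q^0$ on a measure space $X$ and basis functions $\phi_1,\dots,\phi_d:X\to[0,1]$. For $\theta\in\mathbb R^d$, let

$$q_\theta=q^0e^{\theta\cdot\phi-\psi(\theta)},\qquad \psi(\theta)=\ln\int_X e^{\theta\cdot\phi}q^0,\qquad \alpha(\theta)=E_{q_\theta}[\phi].$$

Let $\tilde\alpha$ be the mean of $\phi$ over the sample, which may be weighted. The log-likelihood per observation, relative to $q^0$, is

$$F(\theta)=\theta\cdot\tilde\alpha-\psi(\theta).$$

Write $F^*=\sup F$. If a maximum likelihood estimate (MLE) $\hat\theta$ exists, then $F^*-F(\theta)$ is the relative entropy $D(q_{\hat\theta}\|q_\theta)$. We assume only that $\tilde\alpha$ and $\alpha(0)$ lie in $(0,1)^d$, in which case so does every $\alpha(\theta)$.

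For iterates $\theta^0=0,\theta^1,\dots$, put $q^t=q_{\theta^t}$ and $\alpha^t=\alpha(\theta^t)$. The *gain* of an iteration is

$$\Gamma_t=F(\theta^{t+1})-F(\theta^t),$$

which equals $D(q_{\hat\theta}\|q^t)-D(q_{\hat\theta}\|q^{t+1})$ when $\hat\theta$ exists.

Cesa-Bianchi, Krogh, and Warmuth [1, Theorem 1] proved that their steepest descent strategy satisfies

$$\frac12\ln\frac1{1-G^2}\le\Gamma_t\le\ln\frac1{1-G^2}.\tag{1}$$

Here $G=\|\tilde\alpha-\alpha^t\|_2/\sqrt d$ is the norm of the gradient under their scaling of the basis. The best later guarantee we know of in this setting is

$$\Gamma_t\ge\max_k\mathrm{kl}(\tilde\alpha_k,\alpha_k^t),\qquad \mathrm{kl}(y,x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}.\tag{2}$$

It is achieved by the single-coordinate update of Dudík, Phillips, and Schapire [2] (see also [3], [4]). Generalized iterative scaling [5], applied to the functions $\phi_k/d$ and $(1-\phi_k)/d$, guarantees the average of the same terms.

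We replace (1) and (2) by an optimal bound $V(\tilde\alpha,\alpha^t)$ (Theorem 1). We then show that memory cannot improve it, even on average over many iterations (Theorem 2). The latter statement concerns bounds uniform in $d$. Accelerated methods do better over long runs when progress is measured by $G$, or when factors $\ln d$ are allowed (see [6], and [7] for matrix games).

Several ingredients are classical. Our hull is the ROC convex hull [8], and it represents a least upper bound in Blackwell's order on experiments with two hypotheses [9], [10]. Reid and Williamson [11] used integral representations like Lemma 1 to bound divergences sharply under several constraints. The extremal role of nested events is familiar from [12]. Theorem 2 uses the resisting oracle method of [13]. Related lower bounds are known for boosting [14] and matrix games [15], with different oracles. To our knowledge, the increment, its guarantee, and its optimality over every horizon are new.

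## II. Description of the Strategy

Given $a,b\in(0,1)^d$, mark in the unit square the points

$$(0,0),\quad(1,1),\quad(b_k,a_k),\quad(1-b_k,1-a_k)\qquad(k=1,\dots,d).\tag{3}$$

Let $(0,0)=(x_0,y_0),\dots,(x_n,y_n)=(1,1)$ be the vertices of the upper boundary of their convex hull, from left to right. For $j=1,\dots,n$, set

$$Q_j=x_j-x_{j-1},\qquad P_j=y_j-y_{j-1},\qquad s_j=P_j/Q_j.$$

The slopes satisfy $s_1>\dots>s_n>0$, so $P$ and $Q$ are positive probability vectors. Define

$$V(a,b)=D(P\|Q)=\sum_{j=1}^nP_j\ln s_j.\tag{4}$$

Exchanging $a$ and $b$ transforms the set (3) by $(x,y)\mapsto(1-y,1-x)$. Hence $V(b,a)=D(Q\|P)$.

At iteration $t$, the *hull strategy* takes $a=\tilde\alpha$ and $b=\alpha^t$. Each vertex with $0<j<n$ comes from a function $f_j$, equal to some $\phi_k$ or $1-\phi_k$, whose model mean is $x_j$ and whose sample mean is $y_j$. If several functions qualify, we take the smallest $k$. The update is

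$$q^{t+1}=\frac{q^t}{Z}\exp\Big(\sum_{j=1}^{n-1}w_jf_j\Big),\qquad w_j=\ln\frac{s_j}{s_{j+1}},\tag{5}$$

where $Z$ normalizes. Thus $w_j$ is added to $\theta_k$ if $f_j=\phi_k$, and subtracted from it if $f_j=1-\phi_k$.

As in [1], an iteration needs one evaluation of $\alpha$. The hull takes $O(d\log(d+1))$ further operations.

## III. Analysis

We begin with an integral representation and an extremal family. Write $z_+=\max\{z,0\}$.

*Lemma 1:* For densities $p,q$ with the same support,

$$D(p\|q)=\int_0^\infty\Big[\int_X(p-\gamma q)_+-(1-\gamma)_+\Big]\frac{d\gamma}\gamma.\tag{6}$$

*Proof:* For $z>0$, direct integration gives

$$z\ln z-z+1=\int_0^1(\gamma-z)_+\frac{d\gamma}\gamma+\int_1^\infty(z-\gamma)_+\frac{d\gamma}\gamma.$$

Put $z=p/q$, integrate against $q$, and exchange the nonnegative integrals. For $\gamma<1$, use $\int(\gamma q-p)_+=\int(p-\gamma q)_+-(1-\gamma)$. □

*Lemma 2:* Let $a,b\in(0,1)^d$, and regard $P,Q$ as distributions on $\Omega=\{1,\dots,n\}$. There is $u:\Omega\to[0,1]^d$ with $E_Q[u]=b$ and $E_P[u]=a$. For the family with basis $u$, reference $Q$, and sample distribution $P$, we have $F^*\le V(a,b)$.

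*Proof:* The set of pairs $(E_Q[f],E_P[f])$ with $f:\Omega\to[0,1]$ is convex. Indicators of initial segments and their complements show that it contains every $(x_j,y_j)$ and $(1-x_j,1-y_j)$. The set (3) is symmetric about $(\frac12,\frac12)$, so these points include all vertices of its hull. Each $(b_k,a_k)$ is therefore realized by some $u_k$. Finally, $F(\theta)=D(P\|Q)-D(P\|q_\theta)\le V(a,b)$. □

Let $h(\gamma)$ be the maximum of $y-\gamma x$ over the points (3). With $s_0=\infty$ and $s_{n+1}=0$,

$$h(\gamma)=y_j-\gamma x_j=\sum_i(P_i-\gamma Q_i)_+\qquad\text{for }s_{j+1}\le\gamma\le s_j.\tag{7}$$

Also $h=\max_kh_k$, where $h_k(\gamma)=(a_k-\gamma b_k)_++(1-a_k-\gamma(1-b_k))_+$. Lemma 1 now gives

$$V(a,b)=\int_0^\infty\max_k\big[h_k(\gamma)-(1-\gamma)_+\big]\frac{d\gamma}\gamma.\tag{8}$$

The $k$th bracket is nonnegative and integrates to $\mathrm{kl}(a_k,b_k)$. So $V$ is obtained from (2) by moving the maximum inside the integral, and

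$$\max_k\mathrm{kl}(a_k,b_k)\le V(a,b)\le\sum_k\mathrm{kl}(a_k,b_k).\tag{9}$$

By (8), adding coordinates cannot decrease $V$. By Fatou's lemma, $V$ is lower semicontinuous.

For comparison with (1), define for $0\le\tau<1$

$$L(\tau)=\inf\{\mathrm{kl}(y,x):x,y\in(0,1),\ |y-x|=\tau\}.$$

This is the sharp Pinsker function studied in [16]. Since $\mathrm{kl}(y,x)$ strictly decreases as $y$ moves toward $x$, we have $\mathrm{kl}(y,x)>L(\tau)$ whenever $|y-x|>\tau$. The inequalities of Pinsker and of Bretagnolle and Huber [17] give

$$L(\tau)\ge\max\Big\{2\tau^2,\ \ln\frac1{1-\tau^2}\Big\}.\tag{10}$$

We can now state the main result. Its chain of inequalities begins where (1) ends.

**Theorem 1.** For every $t\ge0$, the hull strategy satisfies

$$\ln\frac1{1-G^2}\le L(G)\le\max_k\mathrm{kl}(\tilde\alpha_k,\alpha^t_k)\le V(\tilde\alpha,\alpha^t)\tag{11}$$

and

$$V(\tilde\alpha,\alpha^t)\le\Gamma_t\le V(\tilde\alpha,\alpha^t)+V(\alpha^t,\tilde\alpha).\tag{12}$$

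For every $a,b\in(0,1)^d$, the bounds in (12) are the minimum and the supremum of its gain over all problems with $\tilde\alpha=a$ and current means $b$. On one of these problems, no increment whatever gains more than $V(a,b)$.

*Proof:* Since $G\le\|\tilde\alpha-\alpha^t\|_\infty$, (11) follows from (9) and (10).

To prove (12), write $q=q^t$, $q'=q^{t+1}$, and $y_j'=E_{q'}[f_j]$. With sums over $0<j<n$, (5) gives

$$\Gamma_t=\sum w_jy_j-\ln Z,$$

$$D(q'\|q)=\sum w_jy_j'-\ln Z,\qquad D(q\|q')=\ln Z-\sum w_jx_j.$$

Eliminating $Z$ in two ways, we obtain

$$\Gamma_t=D(q'\|q)-\sum w_j(y_j'-y_j),\tag{13}$$

$$\Gamma_t=\sum w_j(y_j-x_j)-D(q\|q').\tag{14}$$

Put $f_0=0$ and $f_n=1$, so that $y_0'=y_0$ and $y_n'=y_n$. For $0\le j\le n$ and $s_{j+1}<\gamma<s_j$, the bounds $0\le f_j\le1$ and (7) imply

$$\int_X(q'-\gamma q)_+\ge\int_Xf_j\,(q'-\gamma q)=y_j'-\gamma x_j=h(\gamma)+y_j'-y_j.\tag{15}$$

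Subtract $(1-\gamma)_+$ and integrate against $d\gamma/\gamma$. For $0<j<n$, the interval $(s_{j+1},s_j)$ has measure exactly $w_j$. Hence (6) and (8) yield

$$D(q'\|q)\ge V(\tilde\alpha,\alpha^t)+\sum w_j(y_j'-y_j).$$

The unknown means $y'_j$ cancel in (13), which proves the lower bound.

For the upper bound, use (14) and sum by parts:

$$\Gamma_t\le\sum_{j=1}^{n-1}w_j(y_j-x_j)=\sum_{j=1}^n(P_j-Q_j)\ln s_j=D(P\|Q)+D(Q\|P).$$

Lemma 2 proves the last assertion, and shows that the lower bound is attained. To approach the upper bound, let $\phi$ equal $b$ with $q$-probability $1-\epsilon$, and otherwise have independent Bernoulli coordinates with means $b_k$. Take a sample on $\{0,1\}^d$ with mean $a$. As $\epsilon\to0$, $\ln Z$ tends to $\sum w_jx_j$, so the last term in (14) vanishes. □

For example, let $\tilde\alpha=(0.3,0.8)$ and $\alpha^t=(0.1,0.5)$. To three decimals, (1) places the gain of [1] between $0.034$ and $0.067$. The guarantee (2) is $0.193$, and $V=0.258$.

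The increment (5) need not be parallel to the gradient. If we keep that direction and measure progress by $G$ alone, we obtain the sharp form of the lower bound in (1).

*Corollary 1:* A step along the gradient can guarantee $\Gamma_t\ge L(G)$. No rule can guarantee a larger function of $G$ in one iteration.

*Proof:* Let $g=\tilde\alpha-\alpha^t\ne0$. The function

$$f=\frac{g\cdot\phi+\sum_k(-g_k)_+}{\|g\|_1}$$

takes values in $[0,1]$. Its sample mean $y$ and model mean $x$ satisfy $y-x=\|g\|_2^2/\|g\|_1\ge G$. Theorem 1, applied to $f$ alone, shows that the increment $\frac{g}{\|g\|_1}\ln\frac{y(1-x)}{x(1-y)}$ gains at least $\mathrm{kl}(y,x)\ge L(G)$. For the converse, apply Lemma 2 with all pairs $(a_k,b_k)$ equal. □

Known relations among the basis functions can also be used. Suppose that some nonnegative affine combinations of them sum to one, and have positive sample means $a_i'$ and model means $b_i'$. Adjoin to the basis their proper partial sums, taken in decreasing order of $a_i'/b_i'$. The family is unchanged, and now $h(\gamma)\ge\sum_i(a_i'-\gamma b_i')_+$. By (6), the gain is at least $\sum_ia_i'\ln(a_i'/b_i')$, the guarantee of iterative scaling [5]. Any number of such groups can enter the same hull.

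By (9), $V$ is at most $d$ times the bound (2). This factor is sharp, and it can persist over an entire run.

*Proposition 1:* For all $d$ and $\epsilon>0$, there are $a\ne b$ in $(0,1)^d$ with $V(a,b)\ge(d-\epsilon)\kappa$, where $\kappa=\max_k\mathrm{kl}(a_k,b_k)$. Moreover, for every $T$ there is a problem with $dT$ basis functions on which the hull strategy reaches $F(\theta^T)=F^*=TV(a,b)$, while $F(\theta)\le T\kappa$ for every $\theta$ with at most $T$ nonzero coordinates.

*Proof:* Let $z(x)=\sqrt{x(1-x)}$. For small $\beta,\eta>0$, take $b_k=\beta^k$ and $a_k=b_k+\eta z(b_k)$. Since $z$ is strictly concave, the interior vertices of the upper hull are exactly the points $(b_k,a_k)$. As $\eta\to0$,

$$\mathrm{kl}(a_k,b_k)\sim\frac{\eta^2}2,\qquad V(a,b)\sim\frac{\eta^2}2\sum_{j=1}^{d+1}\frac{(z(x_j)-z(x_{j-1}))^2}{x_j-x_{j-1}}.$$

As $\beta\to0$, each of the first $d$ summands tends to one. This proves the first claim.

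For this pair, the functions in Lemma 2 can be taken to be indicators of initial segments. The update (5) multiplies $Q_j$ by a factor proportional to $s_j$, and so turns $Q$ into $P$. Take $T$ independent copies of this problem, numbering the basis functions copy by copy. A fitted copy contributes only diagonal points to (3). The tie rule therefore fits one new copy per iteration.

Finally, $F$ is a sum over the copies. Suppose that $\theta$ uses only a set $J$ of the functions in one copy. Merging the points that they do not separate gives the problem of Lemma 2 for $(a_J,b_J)$. By (9), this copy contributes at most $V(a_J,b_J)\le|J|\kappa$. □

We next turn to several iterations. Theorem 1 gives

$$F(\theta^T)\ge\sum_{t<T}V(\tilde\alpha,\alpha^t).\tag{16}$$

One-step optimality leaves open whether a strategy that learns from earlier iterations could guarantee more. We rule this out in a model that is generous to the strategy.

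A *moment strategy of width $B$* is a deterministic procedure that starts from $\tilde\alpha$, $\alpha(0)$, and the subspace $S_0=\{0\}$. At iteration $t\ge1$, it names a subspace $S_t\supseteq S_{t-1}$ with at most $B$ additional dimensions. It is then told $\psi(\theta)$ and the entire vector $\alpha(\theta)$ for *all* $\theta\in S_t$, and it chooses $\theta^t\in S_t$. This covers momentum, conjugate gradient, and quasi-Newton methods, with exact line searches. The hull strategy has width one.

The following lemma, proven in the Appendix, hides part of a family from a given subspace.

*Lemma 3:* Let $U\subseteq\mathbb R^N$ be a subspace of dimension at most $\ell$, where $\ell\ge1$. Let $\delta>0$, and let $M\ge\ell(1+\delta^{-2})$ be an integer dividing the size of a nonempty set $I\subseteq\{1,\dots,N\}$. Then there are $I'\subset I$ of size $|I|/M$ and a vector $r\perp U$ such that $r_i=1$ on $I'$, $|r_i|\le\delta$ on $I\setminus I'$, and $r_i=0$ outside $I$.

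**Theorem 2.** Fix $a,b\in(0,1)^d$, integers $T,B\ge1$, and $\epsilon>0$. For every moment strategy of width $B$, there is a problem on a finite set, with linearly independent basis functions and an MLE, such that:

1. $F^*\le TV(a,b)$;
2. some $d$ of the basis functions have sample means within $\epsilon$ of $a$, and model means within $\epsilon$ of $b$ at each of $\theta^0,\dots,\theta^{T-1}$ (coordinatewise);
3. $F(\theta^T)\le\sum_{t<T}V(\tilde\alpha,\alpha^t)+\epsilon$.

*Proof:* Take $\Omega,P,Q,u$ from Lemma 2. For $0<\delta<1/4$, put

$$\bar u_k=2\delta+(1-4\delta)u_k,\qquad\ell=dBT,\qquad M=\lceil\ell(1+\delta^{-2})\rceil,\qquad N=M^{T-1}.$$

Let $X=\Omega^T\times\{-1,1\}^{d\times N}$, with points $(\omega,\zeta)$. The reference and sample distributions are $Q^{\otimes T}$ and $P^{\otimes T}$, respectively, each times the uniform distribution of $\zeta$. The $dN$ basis functions are

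$$\phi_{k,i}(\omega,\zeta)=\sum_{m=1}^T(r_i^{m-1}-r_i^m)\,\bar u_k(\omega_m)+\delta\zeta_{k,i}.\tag{17}$$

Here $r^0=(1,\dots,1)$ and $r^T=0$, while $r^1,\dots,r^{T-1}\in\mathbb R^N$ will be chosen as the strategy runs. The coefficients in (17) sum to one. Thus $\tilde\alpha_{k,i}=E_P[\bar u_k]$ and $\alpha_{k,i}(0)=E_Q[\bar u_k]$, whatever these choices are.

View a parameter $\theta$ as an array with rows $\theta_k\in\mathbb R^N$, and let $I_0=\{1,\dots,N\}$. When the strategy names $S_t$, for $1\le t<T$, let $U_t$ be the span of the rows of its elements. This space has dimension at most $\ell$. Apply Lemma 3 to $U_t$ and $I_{t-1}$, and call the results $I_t$ and $r^t$.

We check that the answers on $S_t$ do not depend on later choices. The spaces $U_m$ increase, so $r^m\perp U_t$ for every $m\ge t$. For $\theta\in S_t$, it follows that

$$\theta\cdot\phi=\sum_{m\le t}\sum_k\big(\theta_k\cdot(r^{m-1}-r^m)\big)\bar u_k(\omega_m)+\delta\,\theta\cdot\zeta.$$

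Hence $\psi(\theta)$ and $q_\theta$ are determined by $r^0,\dots,r^t$. Under $q_\theta$, each of $\omega_{t+1},\dots,\omega_T$ still has law $Q$, so

$$\alpha_{k,i}(\theta)=\sum_{m\le t}(r_i^{m-1}-r_i^m)E_{q_\theta}[\bar u_k(\omega_m)]+r_i^tE_Q[\bar u_k]+\delta E_{q_\theta}[\zeta_{k,i}].$$

This is also determined by $r^0,\dots,r^t$. The strategy, being deterministic, therefore makes the same choices when run on the completed problem.

Next we check that the problem is admissible. For $i\in I_{t-1}\setminus I_t$, the sum in (17) equals

$$\bar u_k(\omega_t)+r_i^t\big(\bar u_k(\omega_{t+1})-\bar u_k(\omega_t)\big),\qquad|r_i^t|\le\delta.$$

For the single index $i^*\in I_{T-1}$, it equals $\bar u_k(\omega_T)$. Since $\bar u_k\in[2\delta,1-2\delta]$, all basis functions take values in $[0,1]$. The signs $\zeta_{k,i}$ ensure that no nontrivial linear combination is constant. The MLE exists because the reference and sample distributions are positive on the finite set $X$.

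As in Lemma 2, $F^*$ is at most the relative entropy of the sample distribution from the reference. This equals $TV(a,b)$, which proves claim 1.

For every $\theta\in S_{T-1}$, the variable $\omega_T$ has law $Q$ under $q_\theta$. So $\phi_{k,i^*}$ has model mean within $3\delta$ of $b_k$ and sample mean within $2\delta$ of $a_k$. This gives claim 2 for small $\delta$.

Finally, $V$ is lower semicontinuous and does not decrease when coordinates are added. For sufficiently small $\delta$, we thus have $V(\tilde\alpha,\alpha^t)\ge V(a,b)-\epsilon/T$ for all $t<T$. Claim 3 now follows from claim 1. □

The two theorems determine the number of iterations needed to match the means, with no unspecified constant.

*Corollary 2:* Let $A,v>0$ and $0<\tau<1$, and consider all problems with $F^*\le A$, in all dimensions. Among moment strategies of any fixed width, the least worst-case number of iterations needed to reach $V(\tilde\alpha,\alpha^t)\le v$ is exactly

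$$\lceil A/v\rceil-1.$$

For the goal $\|\tilde\alpha-\alpha^t\|_\infty\le\tau$, it is exactly $\lceil A/L(\tau)\rceil-1$. The hull strategy attains both numbers without knowing $A$, $v$, or $\tau$.

*Proof:* For the second goal, put $v=L(\tau)$. In either case, an iterate that misses the goal has $V(\tilde\alpha,\alpha^t)>v$. If $\theta^0,\dots,\theta^{T-1}$ all miss it, then (16) gives $Tv<A$, that is, $T\le\lceil A/v\rceil-1$.

Conversely, let $T=\lceil A/v\rceil-1\ge1$, so that $v<A/T$. There are scalars $a,b\in(0,1)$ with $v<\mathrm{kl}(a,b)<A/T$. For the second goal, the definition of $L$ and the continuity of $\mathrm{kl}$ let us also require $|a-b|>\tau$. Theorem 2, with $d=1$ and small $\epsilon$, gives a problem with $F^*\le A$ on which $\theta^0,\dots,\theta^{T-1}$ all miss the goal. □

For the second goal, the upper bound also follows from (2), and the contribution is the matching lower bound.

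We also record exponential convergence. Unlike [1, Corollary 2], the statement needs no hypothesis that the iterates stay near $\hat\theta$. The proof is a standard self-concordance argument (cf. [18]).

*Corollary 3:* Suppose that $\hat\theta$ exists and that $\mu=\min_{\|v\|_1=1}\mathrm{Var}_{q_{\hat\theta}}(v\cdot\phi)$ is positive. Then, for all $t\ge t_0=\lceil2F^*/\mu^2\rceil$, the hull strategy satisfies

$$D(q_{\hat\theta}\|q^t)\le\frac\mu4(1-2\mu)^{t-t_0}.$$

*Proof:* Write $D_t=D(q_{\hat\theta}\|q^t)$ and $\tau=\|\tilde\alpha-\alpha^t\|_\infty$. By (9), (10), and (12), $\Gamma_t\ge2\tau^2$.

Suppose that $\tau\le\mu/2$. Write $\theta^t=\hat\theta+Rv$ with $\|v\|_1=1$ and $R\ge0$, and let $H(s)=F^*-F(\hat\theta+sv)$. Then $H''$ and $H'''$ are the second and third central moments of $v\cdot\phi$, whose range has length at most one. Hence $|H'''|\le H''$. Since $H'(0)=0$ and $H'(R)\le\tau$, we get $H''\ge\mu-H'\ge\mu/2$ on $[0,R]$. Therefore

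$$D_t=\int_0^RH'\le\frac2\mu\int_0^RH'H''\le\frac{\tau^2}\mu.$$

In all cases, then, $\Gamma_t\ge\min\{\mu^2/2,\,2\mu D_t\}$. So $D_t\le\mu/4$ by time $t_0$, and afterwards $D_{t+1}\le(1-2\mu)D_t$. □

Our last result concerns exponential families of density matrices, for which scaling methods are studied in [19]. Let $\sigma^0$ be positive definite with trace one, and let $\Phi_1,\dots,\Phi_d$ be Hermitian with spectra in $[0,1]$. They need not commute. Put

$$\sigma_\theta=\exp\Big(\ln\sigma^0+\sum_k\theta_k\Phi_k-\psi(\theta)I\Big),\qquad\alpha_k(\theta)=\mathrm{tr}(\sigma_\theta\Phi_k),$$

where $\psi$ makes the trace one. For $\tilde\alpha,\alpha(0)\in(0,1)^d$, define $F$ and the parameter increments as before.

**Theorem 3.** Theorem 1 holds unchanged for these families.

*Proof:* Let $D(\rho\|\sigma)=\mathrm{tr}\,\rho(\ln\rho-\ln\sigma)$. Consecutive iterates $\sigma,\sigma'$ satisfy $\ln\sigma'-\ln\sigma=\sum w_jf_j-(\ln Z)I$ for a scalar $Z$, where each $f_j$ is some $\Phi_k$ or $I-\Phi_k$. So (13) and (14) remain valid.

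Frenkel's formula [20], in the form given in [21], states that for positive definite density matrices

$$D(\rho\|\sigma)=\int_1^\infty\Big[\frac{\mathrm{tr}(\rho-\gamma\sigma)_+}\gamma+\frac{\mathrm{tr}(\sigma-\gamma\rho)_+}{\gamma^2}\Big]d\gamma.$$

Substituting $\gamma\mapsto1/\gamma$ in the second term gives (6), with a trace in place of $\int_X$. Inequality (15) holds because $\mathrm{tr}\,Y_+\ge\mathrm{tr}(fY)$ for Hermitian $Y$ and $0\preceq f\preceq I$. These are the only facts about the densities used in proving (12). Sharpness follows by taking diagonal matrices. □

## IV. Conclusions

The best gain that the means of bounded basis functions can guarantee is the relative entropy $V$ of a planar convex hull. The logarithms of the ratios of consecutive slopes form an increment attaining it. Memory and subspace searches do not improve this guarantee uniformly in the dimension, and noncommutativity does not weaken it.

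The families in Theorem 2 have $\exp(O(T\log T))$ basis functions when the other parameters are fixed, and they are built against a deterministic strategy. We leave open whether the counts in Corollary 2 also hold for randomized strategies, and what the exact counts are in a prescribed dimension.

## Appendix

*Proof of Lemma 3.* Split $I$ into $M$ blocks of equal size, and map each vector of $U$ to its $M$ block sums. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the image. Its trace is at most $\ell$, so some diagonal entry $\pi=\Pi_{jj}$ is at most $\ell/M<1$. The vector

$$\lambda=\frac{e_j-\Pi e_j}{1-\pi}$$

is orthogonal to the image and has $\lambda_j=1$. Since $\|\Pi e_j\|_2^2=\pi$,

$$\sum_{i\ne j}\lambda_i^2=\frac{\pi-\pi^2}{(1-\pi)^2}\le\frac\ell{M-\ell}\le\delta^2.$$

Let $I'$ be the $j$th block, and let $r$ equal $\lambda_i$ on the $i$th block and zero outside $I$. □

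## References

[1] N. Cesa-Bianchi, A. Krogh, and M. K. Warmuth, "Bounds on approximate steepest descent for likelihood maximization in exponential families," *IEEE Trans. Inform. Theory*, vol. 40, no. 4, 1994.

[2] M. Dudík, S. J. Phillips, and R. E. Schapire, "Performance guarantees for regularized maximum entropy density estimation," in *Proc. COLT*, 2004.

[3] S. Della Pietra, V. Della Pietra, and J. Lafferty, "Inducing features of random fields," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 19, 1997.

[4] M. Collins, R. E. Schapire, and Y. Singer, "Logistic regression, AdaBoost and Bregman distances," *Machine Learning*, vol. 48, 2002.

[5] J. N. Darroch and D. Ratcliff, "Generalized iterative scaling for log-linear models," *Ann. Math. Statist.*, vol. 43, 1972.

[6] J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, and E. K. Ryu, "Mirror duality in convex optimization," arXiv preprint, 2023.

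[7] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[8] F. Provost and T. Fawcett, "Robust classification for imprecise environments," *Machine Learning*, vol. 42, 2001.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[10] N. Bertschinger and J. Rauh, "The Blackwell relation defines no lattice," in *Proc. IEEE ISIT*, 2014.

[11] M. D. Reid and R. C. Williamson, "Information, divergence and risk for binary experiments," *J. Machine Learning Res.*, vol. 12, 2011.

[12] I. Meilijson and A. Nádas, "Convex majorization with an application to the length of critical paths," *J. Appl. Probab.*, vol. 16, 1979.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[14] Y. Freund, "Boosting a weak learning algorithm by majority," *Inform. Comput.*, vol. 121, 1995.

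[15] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," in *Proc. COLT*, 2025.

[16] A. A. Fedotov, P. Harremoës, and F. Topsøe, "Refinements of Pinsker's inequality," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[17] J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.

[18] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Statist.*, vol. 4, 2010.

[19] Z. Ji, "Classical and quantum iterative optimization algorithms based on matrix Legendre–Bregman projections," arXiv preprint, 2022.

[20] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, art. 1102, 2023.

[21] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," *Commun. Math. Phys.*, vol. 405, 2024.
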